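Claude

*Autonomous unpublished manuscript*

Mathematics

# A Short Proof of the $L_1$ Bounds for Kernel Estimates of a Compactly Supported Density from Conditionally Independent and Chain-Dependent Observations

**Kvatadze and Pharjiani bounded the mean $L_1$ error of the Rosenblatt-Parzen estimate for observations controlled by a finite-valued independent sequence or by a finite ergodic Markov chain. The conditional densities have compact support, and the kernel is a bounded even density with compact support. We derive both of their theorems, with the same constants, from one elementary inequality, which is proved in full. No limit theorem of probability theory and no earlier result on density estimation is used. The bounds hold for every sample size $n$ and every smoothing coefficient $a_n>0$ with an explicit remainder $Ca_n/n$. Under the usual condition $a_n=o(n)$, this gives the original remainder $o(\sqrt{a_n/n})$.**

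Kernel estimate, $L_1$ error, conditional independence, Markov chain, Stein equation

Kernel estimates of a density go back to M. Rosenblatt [1] and E. Parzen [2]. For independent observations, L. Devroye and L. Györfi [3, Ch. 5] obtained an asymptotic bound for the mean $L_1$ error whose leading term carries the Gaussian constant $\sqrt{2/\pi}$. Their argument combines an inequality of Berry-Esseen type with separate studies of the bias and the variance. S. Yakowitz [4] treated Markov observations. Z. Kvatadze and B. Pharjiani [5, 6] considered observations that become independent once a controlling sequence is fixed, and in [6] they extended the Devroye-Györfi bound to this setting. The proof outlined in [6] fixes the controlling trajectory, splits the error into several sums and reduces the principal one to the results of [3].

In this note the trajectory is also fixed, as in [6], but the sample is kept whole and the results of [3] are not needed. At each point, a single quantity bounds both the conditional bias and the excess of the conditional variance over its leading term. Lemma 1 shows that this quantity has to be counted only once. The theorems then follow by integration, with no asymptotic analysis.

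**Definition 1.** $K^\bullet$ is the class of bounded even probability densities on $R$ with compact support. For $k\in K^\bullet$ vanishing outside $[-s,s]$, put

$$\kappa=\sup k,\qquad \alpha^2=\int k^2(u)\,du,\qquad \beta=\int u^2k(u)\,du .$$

Integrals without limits are taken over $R$.

**Definition 2.** $F$ is the class of functions with a bounded continuous second derivative. Fix a compactly supported probability density $\varphi\in F$; every member of the class $\Phi$ of [6] is allowed. Put $\varphi_h(x)=\varphi(x/h)/h$ and, for integrable $f$,

$$M(f)=\sup_{h>0}\int\left|(f*\varphi_h)''(x)\right|dx\in[0,\infty].$$

**Definition 3.** Let $\xi_1,\xi_2,\dots$ take values in $\{b_1,\dots,b_r\}$. A sequence $\{X_j\}_{j\ge1}$ of real random variables is *conditionally independent*, with conditional densities $f_1,\dots,f_r$, if the following holds for each $n$. Given the trajectory $\bar\xi_{1n}=(\xi_1,\dots,\xi_n)$, the variables $X_1,\dots,X_n$ are independent, and $X_j$ has density $f_i$ when $\xi_j=b_i$. The sequence is *chain-dependent* if, moreover, $\{\xi_j\}$ is a homogeneous Markov chain.

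Throughout, $k\in K^\bullet$, and $f_1,\dots,f_r$ vanish outside a common interval of finite length $L$. Let $\nu_n(i)$ be the number of indices $j\le n$ with $\xi_j=b_i$, let $D$ denote variance, and agree that $0\cdot\infty=0$. Put

$$f_n(x,a_n)=\frac{a_n}{n}\sum_{j=1}^n k\big(a_n(x-X_j)\big),\qquad C=3\kappa L\Big(1+\frac{2s}{\sqrt\beta}\Big).$$

For a probability vector $w=(w_1,\dots,w_r)$, write the error and the two principal terms of its bound as

$$J_n(w)=\int\Big|f_n(x,a_n)-\sum_{i=1}^r w_if_i(x)\Big|\,dx,$$

$$B_n(w)=\sqrt{\frac{a_n}{n}}\,\alpha\sqrt{\frac2\pi}\,\sum_{i=1}^r\int\sqrt{w_if_i(x)}\,dx+\frac{\beta}{2a_n^2}\sum_{i=1}^r w_iM(f_i).$$

**Theorem 1.** Let $\{X_j\}$ be conditionally independent, with compactly supported conditional densities, and let $k\in K^\bullet$. Suppose that $P(\xi_j=b_i)=p_i$ for all $j$ and that $D(\nu_n(i)/n)\le c_i/\sqrt n$, $i=\overline{1,r}$. Then for every $n$ and every $a_n>0$,

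$$EJ_n(p)\le B_n(p)+\frac1{\sqrt[4]n}\sum_{i=1}^r\sqrt{c_i}+C\,\frac{a_n}{n}.\tag{1}$$

If all $f_i\in F$, then $M(f_i)$ may be replaced by $\int|f_i''(x)|\,dx$.

**Corollary 1.** For the Bartlett kernel $k(x)=\frac34(1-x^2)I_{[|x|\le1]}$, inequality (1) holds with $\alpha=\sqrt{3/5}$, $\beta=1/5$ and $13L$ in place of $C$. In particular, for $a_n=\sqrt n$,

$$EJ_n(p)\le\frac1{\sqrt[4]n}\sum_{i=1}^r\Big(\sqrt{\frac6{5\pi}}\int\sqrt{p_if_i(x)}\,dx+\sqrt{c_i}\Big)+\frac{0.1}{n}\sum_{i=1}^rp_iM(f_i)+\frac{13L}{\sqrt n}.$$

**Theorem 2.** Let $\{X_j\}$ be chain-dependent, with compactly supported conditional densities, and let $k\in K^\bullet$. Let the chain have transition matrix $P$ and a stationary distribution $\boldsymbol\pi=(\pi_1,\dots,\pi_r)$, and let the constants $c_i(\boldsymbol\pi,P)$ satisfy

$$E\Big(\frac{\nu_n(i)}{n}-\pi_i\Big)^2\le\frac{c_i(\boldsymbol\pi,P)}{n},\qquad n\ge1,\quad i=\overline{1,r}.\tag{2}$$

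Such constants exist, for any initial distribution, whenever the stationary distribution is unique. Then for every $n$ and every $a_n>0$,

$$EJ_n(\boldsymbol\pi)\le B_n(\boldsymbol\pi)+\frac1{\sqrt n}\sum_{i=1}^r\sqrt{c_i(\boldsymbol\pi,P)}+C\,\frac{a_n}{n}.\tag{3}$$

If all $f_i\in F$, then $M(f_i)$ may be replaced by $\int|f_i''(x)|\,dx$.

**Corollary 2.** Under the conditions of Theorem 2, for the Bartlett kernel and $a_n=\sqrt n$,

$$EJ_n(\boldsymbol\pi)\le\frac1{\sqrt[4]n}\sqrt{\frac6{5\pi}}\sum_{i=1}^r\int\sqrt{\pi_if_i(x)}\,dx+\frac{0.1}{n}\sum_{i=1}^r\pi_iM(f_i)+\frac1{\sqrt n}\Big(13L+\sum_{i=1}^r\sqrt{c_i(\boldsymbol\pi,P)}\Big).$$

If $a_n=o(n)$, then $Ca_n/n=o(\sqrt{a_n/n})$, so these statements contain Theorems 1 and 2 of [6] and their corollaries. The condition $a_n=o(n)$ and the ergodicity of the chain are tacit in [6]. The remark after the proofs shows that neither can be omitted there. The constants $c_i(\boldsymbol\pi,P)$ are not defined in [6], and we understand them as in (2). When $a_n\to\infty$ their values do not matter, since the term containing them is itself $o(\sqrt{a_n/n})$.

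The proofs rest on two lemmas. Write $\gamma=\sqrt{2/\pi}$.

**Lemma 1.** Let $\delta>0$ and $v,d\ge0$. Let $S=Y_1+\dots+Y_n$, where the $Y_j$ are independent, $EY_j=0$ and $|Y_j|\le\delta$. If $m$ is a number with $|m|\le d$, and $ES^2\le v^2+\delta d$, then

$$E|S+m|\le\gamma v+d+3\delta .$$

**Proof.** If $d\ge v$, then

$$E(S+m)^2\le d^2+(v+\delta)d\le\Big(d+\frac{v+\delta}{2}\Big)^2,$$

and the claim follows from the Cauchy-Schwarz inequality because $\gamma>1/2$.

If $d<v$, then $ES^2\le(v+\delta)^2$. By rescaling we may assume that $v+\delta=1$, so that $\sum_jEY_j^2\le1$. Let $g$ be the odd function given for $y\ge0$ by

$$g(y)=\gamma\int_0^\infty(1-e^{-yt})\,e^{-t^2/2}\,dt .$$

Recall that $\gamma\int_0^\infty e^{-t^2/2}dt=\gamma\int_0^\infty t^2e^{-t^2/2}dt=1$. Hence $g'(y)=\gamma\int_0^\infty te^{-|y|t-t^2/2}dt$ is nonnegative and Lipschitz with constant 1, and

$$yg(y)-g'(y)=|y|-\gamma\int_0^\infty(|y|+t)\,e^{-|y|t-t^2/2}\,dt=|y|-\gamma.\tag{4}$$

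The variable $S_j=S-Y_j$ is independent of $Y_j$, and $|S-S_j|\le\delta$. By the mean value theorem,

$$E\,Y_jg(S)=E\,Y_j\big(g(S)-g(S_j)\big)\le EY_j^2\cdot\big(Eg'(S_j)+\delta\big)\le EY_j^2\cdot\big(Eg'(S)+2\delta\big).$$

Summing over $j$ gives $E\,Sg(S)\le Eg'(S)+2\delta$. By (4), this means that

$$E|S|\le\gamma+2\delta=\gamma(v+\delta)+2\delta\le\gamma v+3\delta .$$

It remains to add $|m|\le d$. ∎

The second case is C. Stein's method [7] in its textbook form [8, Ch. 3], applied to the single function $|y|$. The inequality $E|S|\le\gamma+2\delta$ is also a known consequence of the mean central limit theorem; see L. Goldstein [9], where the constant is better. The next lemma is the standard Taylor and smoothing argument for the bias (compare [3, Ch. 5]).

**Lemma 2.** For integrable $f$ and real $t$,

$$\int|f(x+t)+f(x-t)-2f(x)|\,dx\le t^2M(f).$$

**Proof.** We may assume $t>0$. For $\psi=f*\varphi_h$, Taylor's formula gives

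$$\psi(x+t)+\psi(x-t)-2\psi(x)=\int_{-t}^{t}(t-|y|)\,\psi''(x+y)\,dy .$$

The $L_1$ norm of the right side is at most $t^2\int|\psi''|\le t^2M(f)$. As $h\to0$, we have $\psi\to f$ in $L_1$, and the claim follows. ∎

**Proof of Theorems 1 and 2.** Let $w$ be any probability vector, and write $f=\sum_iw_if_i$ and $a=a_n$. We show that, whatever the law of the controlling sequence,

$$EJ_n(w)\le\gamma\alpha\sqrt{\frac an}\int\sqrt{f(x)}\,dx+\frac{\beta M(f)}{2a^2}+\sum_{i=1}^rE\Big|\frac{\nu_n(i)}n-w_i\Big|+C\,\frac an.\tag{5}$$

Lemma 2 with $t=L$ gives $4\le L^2M(f)$. So for $a<\sqrt\beta/L$ the second term exceeds $2\ge J_n(w)$, and there is nothing to prove. Assume that $a\ge\sqrt\beta/L$.

Fix the trajectory $\bar\xi_{1n}$, and let $E_\xi$ denote the conditional expectation. Put

$$q=\sum_{i=1}^r\frac{\nu_n(i)}n f_i,\qquad \Delta(x,u)=\frac{q(x+u/a)+q(x-u/a)}2-f(x),\qquad d(x)=\int k(u)\,|\Delta(x,u)|\,du .$$

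For fixed $x$, the estimate $f_n(x,a)$ is the sum of the conditionally independent variables $Z_j=\frac an k(a(x-X_j))$. They lie in $[0,\delta]$, where $\delta=\kappa a/n$. The conditional densities of $X_1,\dots,X_n$ add up to $nq$, and $k$ is even. Therefore

$$\sum_{j=1}^nE_\xi Z_j=\int k(u)\,q(x-u/a)\,du=f(x)+\int k(u)\,\Delta(x,u)\,du,$$

$$\sum_{j=1}^nE_\xi Z_j^2=\frac an\int k^2(u)\big(f(x)+\Delta(x,u)\big)\,du\le\frac an\,\alpha^2f(x)+\delta\,d(x).$$

Thus Lemma 1 applies with $Y_j=Z_j-E_\xi Z_j$, $m=\sum_jE_\xi Z_j-f(x)$, $v^2=a\alpha^2f(x)/n$ and $d=d(x)$. It gives

$$E_\xi|f_n(x,a)-f(x)|\le\gamma\alpha\sqrt{\frac an f(x)}+d(x)+3\delta.\tag{6}$$

By the triangle inequality and Lemma 2, $\int|\Delta(x,u)|\,dx\le\int|q-f|+u^2M(f)/(2a^2)$. Hence

$$\int d(x)\,dx\le\sum_{i=1}^r\Big|\frac{\nu_n(i)}n-w_i\Big|+\frac{\beta M(f)}{2a^2}.$$

Almost surely, $f_n(\cdot,a)$ and $f$ vanish outside a fixed interval of length $L+2s/a$, and $3\delta(L+2s/a)\le Ca/n$ by the assumption on $a$. Integrating (6) over this interval and averaging over the trajectory proves (5).

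Since $\sqrt f\le\sum_i\sqrt{w_if_i}$ and $M(f)\le\sum_iw_iM(f_i)$, the first two terms of (5) add up to at most $B_n(w)$. The Cauchy-Schwarz inequality, applied to the third term, now gives (1) for $w=p$ and (3) for $w=\boldsymbol\pi$. If $f_i\in F$, then $(f_i*\varphi_h)''=f_i''*\varphi_h$, so $M(f_i)\le\int|f_i''|$.

The existence of the constants in (2) is classical; for completeness we recall the martingale argument of M. Gordin and B. Lifšic [10]. If $\boldsymbol\pi$ is the only stationary distribution, it spans the left null space of $I-P$. The range of $I-P$ then consists of all functions with zero $\boldsymbol\pi$-mean. So $I_{\{b_i\}}-\pi_i=H-PH$ for some function $H$ on the states, and

$$\nu_n(i)-n\pi_i=H(\xi_1)-H(\xi_{n+1})+\sum_{j=1}^n\big(H(\xi_{j+1})-(PH)(\xi_j)\big).$$

The terms of the last sum are martingale differences, hence orthogonal, and are bounded by $2\max|H|$. The $L_2$ norm of the right side is therefore at most $4\sqrt n\max|H|$, and (2) holds with $c_i(\boldsymbol\pi,P)=16\max H^2$. ∎

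The corollaries follow by substituting $\kappa=3/4$, $s=1$, $\alpha^2=3/5$ and $\beta=1/5$, for which $C=\frac94(1+2\sqrt5)L<13L$.

**Remark.** With the remainder written as $o(\sqrt{a_n/n})$, the bound can fail if $a_n\ne o(n)$. Take $r=1$, $c_1=0$, $k=I_{[-1/2,1/2]}$, $a_n=2n$, and a density $f\in F$ that is at most 1 and vanishes outside $[0,1.1]$. At each point the estimate equals zero with probability at least $(1-\frac1{2n})^n$. Since $J_n=2\int(f-f_n)_+$, we get

$$\liminf_{n\to\infty} EJ_n\ge2/\sqrt e>1.21,\qquad\text{whereas}\qquad\limsup_{n\to\infty} B_n\le2\sqrt{1.1/\pi}<1.19 .$$

Some ergodicity of the chain is needed as well. If the chain never leaves its initial state, the whole sample comes from a single $f_i$, and the estimate need not approach the mixture.

Thus both theorems are cases of inequality (5), in which the controlling sequence enters only through the mean deviations of its frequencies.

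მათემატიკა

**სიმკვრივის გულოვანი შეფასებების $L_1$ ცდომილების საზღვრების მოკლე დამტკიცება**

ნაშრომში მოცემულია ქვათაძისა და ფარჯიანის თეორემების მოკლე დამტკიცება კომპაქტური მატარებლის მქონე სიმკვრივეებისათვის. პირველი და მეორე თეორემის პირობებში ნაშთითი წევრი არ აღემატება $Ca_n/n$ სიდიდეს.

REFERENCES

1. Rosenblatt M. (1956) Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.*, **27**: 832-837.
2. Parzen E. (1962) On estimation of a probability density function and mode. *Ann. Math. Statist.*, **33**: 1065-1076.
3. Devroye L., Györfi L. (1985) Nonparametric density estimation: the $L_1$ view. Wiley, New York.
4. Yakowitz S. (1989) Nonparametric density and regression estimation for Markov sequences without mixing assumptions. *J. Multivariate Anal.*, **30**: 124-136.
5. Kvatadze Z., Parjiani B. (2019) Construction of a kernel density estimator of Rosenblatt-Parzen type by conditionally independent observations. *Trans. A. Razmadze Math. Inst.*, **173**, 3: 93-102.
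6. Kvatadze Z., Pharjiani B. (2020) Kernel estimations of the density distribution constructed by dependent observations and the accuracy of their approximation by $L_1$ metric. *Bull. Georg. Natl. Acad. Sci.*, **14**, 1.
7. Stein C. (1972) A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Sympos. Math. Statist. Probab.*, **II**: 583-602.
8. Chen L.H.Y., Goldstein L., Shao Q.-M. (2011) Normal approximation by Stein's method. Springer, Heidelberg.
9. Goldstein L. (2010) Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, **38**, 4: 1672-1689.
10. Gordin M.I., Lifšic B.A. (1978) The central limit theorem for stationary Markov processes. *Dokl. Akad. Nauk SSSR*, **239**, 4: 766-767 (in Russian).
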